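\documentclass[12pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,natbib}

\def\E{\mathrm{E}}
\def\pr{\mathrm{P}}
\def\var{\mathrm{var}}
\def\bX{\mathbf{X}}
\def\bbeta{\boldsymbol{\beta}}
\def\cM{\mathcal{M}}
\def\hM{\hat{\mathcal{M}}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\cG{\mathcal{G}}
\def\cR{\mathcal{R}}
\def\iso{\mathrm{iso}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{The price of model-free screening\\ in monotone single-index models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Covariates can be screened with the estimating equation of a regression model, or with a statistic that does not depend on the model. The second choice is safer but can be less powerful, and we ask how much of this loss is unavoidable. We give an asymptotically exact answer for a single-index model with an unknown monotone score function $\psi$ and covariates that are independent unit-variance Gaussians given the outcome. Suppose $d$ of $p$ covariates are retained from $n$ observations, with $n$ and $p/d$ large. Some procedure matches the power of correctly specified screening uniformly in $\psi$ if and only if $\log(p/d)$ grows faster than $(\log n)^4$, and we find the minimax loss of power throughout the transition. Near a fixed smooth $\psi$, for sparse signals of strength $r$ below the selection threshold, not knowing $\psi$ multiplies the minimum model size by $\exp[\{c_*+o(1)\}r^{2/3}\int(\psi')^{2/3}]$ in the local minimax sense, where $c_*$ is a universal constant. The lower bounds apply to all procedures, and one marginal procedure attains both. We also give finite-sample guarantees for a faster procedure based on isotonic regression, which allow censoring when the unimportant covariates are Gaussian and independent of the outcome.

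Keywords: Estimating equations; Isotonic regression; Minimax regret; Model-free screening; Ultra-high-dimensional data
\end{abstract}

\section{Introduction}
\label{sec:intro}
When the number of covariates $p$ is far larger than the sample size $n$, an analysis usually begins by ranking the covariates and discarding most of them \citep{FanLv2008}. The ranking can come from a working model, such as a generalized linear model \citep{FanSong2010}. It can also come from a measure of dependence that is valid across many models \citep{Zhu2011,LiZhongZhu2012,MaiZou2015}. An important covariate that is discarded cannot be recovered later, so the choice matters.

\citet{ZhaoLi2011} placed both approaches in one framework, EEScreen, which ranks covariates by the components of an estimating equation evaluated at zero. Their simulations showed a large advantage for the correct model. In one accelerated failure time setting, the median size of the smallest screened model containing every important covariate was 997 with the model's own equation, and about 7900 and 10800 with two model-free statistics. They explained this as a tradeoff between bias and variance, and doubted that one default procedure could serve in all situations. This leaves a basic question. Is the loss a defect of the available model-free statistics, or must every procedure that does not know the model suffer it?

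Sure screening theorems, and optimality results for single-index models \citep{NeykovLinLiu2016,NeykovLiuCai2016}, typically determine the required signal up to a constant factor. That is too coarse for this question, because a constant factor in the signal can change the size of the screened model by a power of $p$.

In this paper we answer the question for a single-index model in which the unknown part is a monotone score function $\psi$, and the covariates are independent unit-variance Gaussians given the outcome. The benchmark is an oracle that runs EEScreen with the true $\psi$. Suppose that every procedure retains $d$ covariates, at most $d/2$ covariates are important, and $n$ and $p/d$ tend to infinity. We show that the minimax loss in the probability of retaining an important covariate is
\begin{equation}
\label{eq:delta}
2\Phi(\Delta_n/2)-1+o(1),\qquad \Delta_n=c_*\frac{(\log n)^{2/3}}{\{2\log(p/d)\}^{1/6}},
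\end{equation}
where $\Phi$ is the standard normal distribution function and $c_*$ is a universal constant defined by a variational problem. The loss therefore vanishes when $\log(p/d)\gg(\log n)^4$. When $\log(p/d)\ll(\log n)^4$, every procedure fails with probability tending to one in some model where the oracle succeeds with probability tending to one.

Models with heavy-tailed scores drive (\ref{eq:delta}), but there is a price near familiar models too. For sparse signals of standardized strength $r$ below the selection threshold $(2\log p)^{1/2}$, we show that the locally minimax inflation of the minimum model size at a smooth score $\psi$ is $\exp[\{c_*+o(1)\}r^{2/3}\int(\psi')^{2/3}]$. A single procedure with no tuning parameters attains this bound at every such $\psi$ and also attains (\ref{eq:delta}). By comparison, a fixed but misspecified estimating equation has an exponent of order $r^2$.

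The closest earlier work concerns testing for a monotone trend. \citet{Bartholomew1959} introduced the likelihood ratio test, \citet{AbelsonTukey1963} found the maximin linear contrast, and \citet{SchaafsmaSmid1966} minimized the largest loss of power within a restricted class of tests. \citet{Wei2019} found the minimax separation at a fixed level, up to constants. It is also known that the loss of power of an adaptive test can vanish as its level tends to zero \citep{Inglot2000}. Our proofs borrow the link between minimax redundancy and channel capacity \citep{Kemperman1974,MerhavFeder1995}, which has counterparts in guessing \citep{Sundaresan2007} and in testing with mixture likelihood ratios \citep{Grunwald2024}. The exponent $2/3$ is what metric entropy gives for bounded monotone functions \citep{YangBarron1999}, and the functional $\int(\psi')^{2/3}$ is familiar from the risk of isotonic regression \citep{Zhang2002}. To our knowledge, the $(\log n)^4$ boundary and the two exact limits are new.

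Section~\ref{sec:iso} describes a simple procedure that covers all monotone estimating equations at once and bounds its cost in finite samples. Section~\ref{sec:price} contains the exact results. Section~\ref{sec:discussion} discusses their scope, and the proofs are in the Appendix.

\section{Screening with all monotone estimating equations}
\label{sec:iso}
\subsection{Method}
We observe $n$ independent and identically distributed units. Unit $i$ has covariates $\bX_i=(X_{i1},\ldots,X_{ip})^T$ and an outcome $Y_i$, accompanied by an event indicator $\delta_i$ if there is censoring. Let $\cM$ be the set of important covariates and $s=\vert\cM\vert$. Everything may depend on $n$.

Many estimating equations take the form $U_j(\mathbf{0})=\sum_iw_iX_{ij}$ at the origin, where the weights $w=(w_1,\ldots,w_n)^T$ depend only on the outcomes. EEScreen with threshold $t$ then retains
\begin{equation}
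\hM_w(t)=\{j:\vert T_j(w)\vert\geq t\},\qquad T_j(w)=\Vert w\Vert^{-1}\sum_{i=1}^nw_iX_{ij},
\end{equation}
where $\Vert\cdot\Vert$ is the Euclidean norm.

Divide the units into $\nu$ strata, with $\nu=1$ for uncensored data and $\nu=2$, according to $\delta_i$, for censored data. Sort each stratum by $Y_i$, breaking ties by index. Let $\cK$ be the cone of vectors that are nondecreasing within each stratum. We call an equation monotone if $w\ne0$ and either $w$ or $-w$ lies in $\cK$. To avoid choosing among these equations we can use
\begin{equation}
\hM_\iso(t)=\{j:R_j\geq t\},\qquad R_j=\max_{w\in\cK,\,w\ne0}\vert T_j(w)\vert.
\end{equation}
This is computed as follows:
\begin{enumerate}
\item Sort the units once, by stratum and outcome.
\item For each covariate, fit increasing and decreasing isotonic regressions of the covariate on the outcome, separately in each stratum.
\item Let $R_j$ be the larger of the norms of the two fitted vectors.
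\end{enumerate}
Pooling adjacent violators takes $O(n)$ operations per covariate, the same order as EEScreen. The statistic $R_j$ is an uncentered, two-sided form of that of \citet{Bartholomew1959}.

\subsection{Examples}
The four regression models studied by \citet{ZhaoLi2011} all give monotone equations. The linear model has $w_i=Y_i$. The Cox model has $w_i=\delta_i-\hat{\Lambda}(Y_i)$, where $\hat{\Lambda}$ is the Nelson--Aalen estimate. Their screening statistic for survival past $t_0$ has $w_i\propto I(Y_i\geq t_0)$. The accelerated failure time model has
\[
w_i\propto\sum_{k=1}^n\delta_kI(Y_k\leq Y_i)-\delta_i\sum_{k=1}^nI(Y_i\leq Y_k).
\]
Their model-free equation for uncensored data is also monotone, since its weights are linear in the ranks of the outcomes.

\subsection{Theoretical properties}
We need one assumption on the unimportant covariates and one on the important ones.

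\begin{assumption}
\label{ass:null}
For $j\notin\cM$, $X_{ij}$ is standard normal and independent of the outcome of unit $i$.
\end{assumption}
\begin{assumption}
\label{ass:density}
For $j\in\cM$, the conditional density of $X_{ij}$ given the outcome of unit $i$ is at most $b$.
\end{assumption}

These assumptions allow the covariates to be dependent on one another, and they do not require any regression model to be correct.

\begin{theorem}
\label{thm:iso}
Let $L=\nu\log(en)$ and let $w$ be the weights of any monotone equation.
\begin{enumerate}
\item[(i)] For every $t>0$, $\hM_w(t)\subseteq\hM_\iso(t)$. Under Assumption~\ref{ass:null}, for $j\notin\cM$,
\[
\pr\{j\in\hM_\iso(t)\}\leq2\exp\left\{-\tfrac12t^2+\tfrac32(tL)^{2/3}\right\}.
\]
\item[(ii)] Suppose that Assumptions~\ref{ass:null} and \ref{ass:density} hold and $t\geq L^{1/2}$, and put $t'=t+4L^{2/3}t^{-1/3}$. Then $\pr\{j\in\hM_\iso(t')\}\leq\pr\{j\in\hM_w(t)\}$ for $j\notin\cM$, and
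\[
\pr\{\cM\subseteq\hM_\iso(t')\}\geq\pr\{\cM\subseteq\hM_w(t)\}-12\,b\,s\,L^{2/3}t^{-1/3}.
\]
\end{enumerate}
\end{theorem}

Keeping about $d$ false positives corresponds to $t^2\approx2\log(p/d)$. Thus if $bs$ is bounded and $\log(p/d)\gg(\log n)^4$, isotonic screening is asymptotically as likely to retain $\cM$ as the best monotone equation, with no more expected false positives. Theorem~\ref{thm:iso} follows quickly from classical distribution theory. The harder question is whether another procedure could do better.

\section{The exact price of not knowing the model}
\label{sec:price}
\subsection{Model}
Let $\Psi$ be the set of nondecreasing functions $\psi$ on $(0,1)$ with $\int\psi=0$ and $\int\psi^2=1$.

\begin{assumption}
\label{ass:model}
The outcomes are uncensored and have a continuous distribution function $G$. With $V_i=G(Y_i)$,
\begin{equation}
\label{eq:model}
X_{ij}=\beta_j\psi(V_i)+\varepsilon_{ij}
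\end{equation}
for some $\psi\in\Psi$, where the $\varepsilon_{ij}$ are independent standard normal variables, independent of the outcomes. The important covariates are $\cM=\{j:\beta_j\ne0\}$.
\end{assumption}

This is an inverse regression model of the type studied by \citet{Cook2007}. The conditional density of $V_i$ given $\bX_i$ is proportional to $\exp\{\psi(u)\bX_i^T\bbeta-\Vert\bbeta\Vert^2\psi(u)^2/2\}$, so it is also a single-index model with a monotone likelihood ratio. Its score equation at $\bbeta=\mathbf{0}$ has weights $w_i=\psi(V_i)$. We write $T_j$ for the resulting statistic, using equal weights if all the $\psi(V_i)$ vanish. The \emph{oracle} ranks the covariates by $\vert T_j\vert$.

For weak signals, (\ref{eq:model}) also describes the usual transformation models.

\begin{proposition}
\label{prop:forward}
Let $H(Y_i)=\bX_i^T\bbeta+e_i$, where $H$ is an increasing bijection from an interval onto $\mathbb{R}$, $\bX_i$ is standard normal, and $e_i$ is independent of $\bX_i$. Suppose that $e_i$ has distribution function $Q$ and a positive log-concave density $q$ with unit Fisher information, that $(q^{1/2})''$ is square integrable, and that $\psi=-(q'/q)\circ Q^{-1}$ has $\int\psi^4<\infty$. Then the total variation distance between the law of the sample and its law under (\ref{eq:model}), with $G=Q\circ H$, is at most $C_qn^{1/2}\Vert\bbeta\Vert^2$, where $C_q$ depends only on $q$.
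\end{proposition}

The price at a given model will depend on
\begin{equation}
J(\psi)=\int_0^1\psi'(u)^{2/3}\,du.
\end{equation}
The normal linear model has $\psi=\Phi^{-1}$ and $J=3^{1/2}(2\pi)^{1/3}$. The Cox model has $\psi(u)=-\log(1-u)-1$ and $J=3$. The proportional odds model has $\psi(u)=12^{1/2}(u-1/2)$ and $J=12^{1/3}$.

\subsection{Method}
\label{sec:mixture}
For a positive integer $m$ and real numbers $k_1<k_2$, let
\[
K(m,k_1,k_2)=\{\eta\in\mathbb{R}^m:k_1\leq m^{1/2}\eta_1\leq\cdots\leq m^{1/2}\eta_m\leq k_2\}.
\]
The capacity of this set is the largest mutual information, in nats, between $\eta$ and $\eta+Z$, where $\eta$ is a random element of the set and $Z$ is an independent standard normal vector. Let $\kappa(v)$ be the supremum over $m$ of the capacity of $K(m,0,v)$, and define
\begin{equation}
\label{eq:cstar}
c_*=\sup_{v>0}\frac{\kappa(v)}{v^{2/3}}.
\end{equation}
We show in the Appendix that $0.23\leq c_*\leq1.5$.

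Let $\pi_{m,k_1,k_2}$ be the equal mixture of two distributions on $K(m,k_1,k_2)$. The first attains the capacity. The second is uniform on a smallest Euclidean net of radius $(k_2-k_1)^{1/3}$. We define a prior $\Pi$ on $\mathbb{R}^n$ by the following steps:
\begin{enumerate}
\item Draw positive integers $a$ and $\ell$ with probability proportional to $(a\ell)^{-2}$.
\item The points $e^{-k/a}/2$ and $1-e^{-k/a}/2$, for $k=0,\ldots,a\ell$, delimit $2a\ell$ half-open intervals. Group the indices $i$ into blocks according to which interval contains $i/(n+1)$.
\item Independently for each nonempty block $B$, draw integers $k_1<k_2$ with probability proportional to $(1+\vert k_1\vert)^{-2}(1+\vert k_2\vert)^{-2}$, and draw the subvector $\eta_B$ from $\pi_{\vert B\vert,k_1,k_2}$.
\item Set $\eta_i=0$ for indices in no block, and multiply $\eta$ by a random sign.
\end{enumerate}
Geometric partitions of this kind were used for monotone densities by \citet{Birge1987}. With $x_j\in\mathbb{R}^n$ denoting the $j$th covariate sorted by outcome, we rank the covariates by
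\begin{equation}
\label{eq:W}
W_j=W(x_j),\qquad W(x)=\int\exp(\eta^Tx-\Vert\eta\Vert^2/2)\,d\Pi(\eta).
\end{equation}
This is a marginal procedure that uses the outcomes only through their ranks. Its purpose is to attain the exact bounds, and we make no claim that it is easy to compute.

\subsection{Minimum model size}
For a ranking of the covariates, let $S$ be the smallest number of top-ranked covariates that includes all of $\cM$. This is the measure tabulated by \citet{ZhaoLi2011}. Let $S^\circ$ be its value for the oracle, and let $r=n^{1/2}\min_{j\in\cM}\vert\beta_j\vert$. Limits are taken as $n\to\infty$.

\begin{assumption}
\label{ass:local}
The score $\psi=\psi_n$ converges in $L^4(0,1)$ to a continuously differentiable $\psi_0\in\Psi$.
\end{assumption}
\begin{assumption}
\label{ass:rates}
We have $s\geq1$, $r\to\infty$, $\log p=O(n)$, $\log s=o(r^{2/3})$, and
\[
\{(2\log p)^{1/2}-r\}/(\log2s)^{1/2}\to\infty.
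\]
\end{assumption}

Assumption~\ref{ass:local} lets the score vary near $\psi_0$. Any lower bound must allow this, because a procedure could simply guess $\psi_0$. The last part of Assumption~\ref{ass:rates} places the weakest signal below the largest noise statistics, so that the oracle itself has to keep false positives. For bounded $s$, the conditions on $r$ say only that $r\to\infty$ and $(2\log p)^{1/2}-r\to\infty$.

\begin{theorem}
\label{thm:size}
Fix $\psi_0$ as in Assumption~\ref{ass:local}, sequences $p$, $s$ and $r$ as in Assumption~\ref{ass:rates}, and $\epsilon>0$.
\begin{enumerate}
\item[(i)] For every sequence of models satisfying Assumptions~\ref{ass:model}--\ref{ass:rates}, ranking by $W_j$ gives
\[
\pr\left[\log(S/S^\circ)\leq\{c_*J(\psi_0)+\epsilon\}r^{2/3}\right]\to1.
\]
\item[(ii)] For every sequence of ranking procedures there is a sequence of models satisfying Assumptions~\ref{ass:model}--\ref{ass:rates} along which
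\[
\pr\left[\log(S/S^\circ)\geq\{c_*J(\psi_0)-\epsilon\}r^{2/3}\right]\to1.
\]
\end{enumerate}
\end{theorem}

The procedures in (ii) may be randomized, may use all covariates jointly, and may know $G$, $\psi_0$, $s$ and $r$. In particular, iterative screening cannot avoid the price.

When $r^2$ is of order $\log p$, the optimal inflation factor exceeds every power of $\log p$ and is smaller than every power of $p$. A fixed equation does much worse. If the cosine of the angle between its weights and the oracle's tends to $\varrho$, its weakest important statistic is about $\vert\varrho\vert r$, and the normal tail gives $\log(S/S^\circ)=\{1-\varrho^2+o_P(1)\}r^2/2$. For centered rank weights in the normal linear model, $\varrho^2=3/\pi$, so the inflation is a power of $p$.

\subsection{Power at a fixed model size}
In practice the number $d$ of retained covariates is often fixed in advance. Let $\hM^\circ$ be the top $d$ covariates of the oracle, and define the minimax loss of power
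\begin{equation}
\cR_n=\inf_{\hM}\ \sup\ \max_{j\in\cM}\left\{\pr(j\in\hM^\circ)-\pr(j\in\hM)\right\}.
\end{equation}
The infimum is over all possibly randomized procedures with $\vert\hM\vert\leq d$. The supremum is over all models satisfying Assumption~\ref{ass:model} with $1\leq s\leq d/2$. There is no smoothness condition on $\psi$ and no condition on the signal strength.

\begin{theorem}
\label{thm:power}
If $n\to\infty$, $d\geq2$ and $p/d\to\infty$, then, with $\Delta_n$ as in (\ref{eq:delta}),
\[
\cR_n=2\Phi(\Delta_n/2)-1+o(1).
\]
Retaining the $d$ largest $W_j$ attains this value. In particular, $\cR_n\to0$ if and only if $\log(p/d)/(\log n)^4\to\infty$, and $\cR_n\to1$ if and only if $\log(p/d)/(\log n)^4\to0$.
\end{theorem}

The lower bound is proved with $s=1$, so it is also a lower bound on the loss in sure screening probability. Under the common choice $d\approx n/\log n$, the loss tends to one if $p=n^\alpha$ with $\alpha\geq1$, and tends to zero if $\log p=n^\alpha$ with $\alpha>0$.

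The fourth power can be read off from Theorem~\ref{thm:size}. Among scores that $n$ observations can resolve, the largest $J(\psi)$ is about $(\log n)^{2/3}$, attained by scores whose tails behave like $u^{-1/2}$. At threshold $t$, the logarithm of the model size is therefore inflated by $c_*(t\log n)^{2/3}$. Raising the threshold by $\Delta$ lowers that logarithm by about $t\Delta$. Restoring the model size thus costs a shift of $c_*(\log n)^{2/3}t^{-1/3}$, which is negligible exactly when $t^2\gg(\log n)^4$.

\section{Discussion}
\label{sec:discussion}
Within model (\ref{eq:model}), the tradeoff described by \citet{ZhaoLi2011} is real. No procedure can match the oracle's minimum model size throughout a neighborhood of a smooth score. However, the unavoidable loss is far smaller than that of a fixed misspecified equation, and in sufficiently high dimensions it has no asymptotic effect on power. In that range a default procedure does exist, and isotonic screening provides one at the computational cost of EEScreen.

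The exact results assume conditionally independent Gaussian covariates with known location and scale, and uncensored outcomes. Only Theorem~\ref{thm:iso} allows censoring and general dependence among the covariates. The limits involve small powers of logarithms, so they should not be read as numerical approximations at moderate $n$ and $p$. We have not found a closed form for $c_*$. Finally, Theorem~\ref{thm:size}(ii) is proved with a small number of equally weak signals. If some signals are strong, or if weak signals are numerous, it may be possible to learn $\psi$ from them and pay less for the rest.

\appendix

\section{Proof of Theorem~\ref{thm:iso}}
The inclusion in (i) holds by the definition of $R_j$. We use the following classical fact \citep[Chapter 2]{Robertson1988}. The squared norm of the isotonic regression of a standard normal vector in $\mathbb{R}^m$ is distributed as $\chi^2_k$, where $k$ is random with generating function $\E a^k=\prod_{i=1}^m\{1+(a-1)/i\}$. For $a\geq1$ this product is at most $(em)^{a-1}$.

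Fix $j\notin\cM$ and condition on the outcomes. Let $R$ be the norm of the projection of the $j$th covariate onto $\cK$. The strata are independent, and $\E\exp\{(1-a^{-2})\chi_k^2/2\}=a^k$ for fixed $k$. Markov's inequality therefore gives
\[
\pr(R\geq t)\leq\exp\{-t^2/2+t^2/(2a^2)+(a-1)L\}.
\]
Taking $a=1+(t^2/L)^{1/3}$ and adding the same bound for $-\cK$ proves (i).

For (ii), put $y=(tL)^{2/3}$ and $z=4y/t^2$, so that $t'=t(1+z)$. Since $t\geq1$ and $L\geq1$,
\[
\tfrac12(t'^2-t^2)-\tfrac32(t'L)^{2/3}\geq4y(1+z/2)-\tfrac32y(1+2z/3)\geq\tfrac52y\geq\log(6t).
\]
Also $\Phi(-t)\geq e^{-t^2/2}/(6t)$ for $t\geq1$. Hence (i) gives $\pr(R_j\geq t')\leq2\Phi(-t)=\pr\{j\in\hM_w(t)\}$.

If $\cM$ is contained in $\hM_w(t)$ but not in $\hM_\iso(t')$, then $t\leq\vert T_j(w)\vert<t'$ for some $j\in\cM$. A unit-norm linear combination of independent variables with densities at most $b$ has density at most $2^{1/2}b$ \citep[Theorem 1.2]{RudelsonVershynin2015}. Applying this conditionally on the outcomes bounds the probability by $2^{3/2}bs(t'-t)\leq12bsL^{2/3}t^{-1/3}$.

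\section{Proof of Proposition~\ref{prop:forward}}
Let $\phi$ be the standard normal density on $\mathbb{R}^p$ and $\tilde\psi=-q'/q$. The square roots of the densities of $(\bX_i,H(Y_i))$ in the two models are
\[
\{\phi(x)q(y-x^T\bbeta)\}^{1/2}\quad\mbox{and}\quad[q(y)\phi\{x-\bbeta\tilde\psi(y)\}]^{1/2}.
\]
Both have the first-order expansion $\{\phi(x)q(y)\}^{1/2}\{1+x^T\bbeta\,\tilde\psi(y)/2\}$. By Taylor's formula for translations in $L^2$, the remainders have $L^2$ norms at most constant multiples of $\{\E(\bX_i^T\bbeta)^4\}^{1/2}$ and $\Vert\bbeta\Vert^2(\int\psi^4)^{1/2}$, respectively. The Hellinger distance for one unit is thus at most $C_q\Vert\bbeta\Vert^2$. Squared Hellinger distance is subadditive over independent units, which gives the result.

\section{Two lemmas}
From here on $C$ denotes a constant whose value may change between appearances. We use three published facts.
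\begin{enumerate}
\item[(F1)] A compact set $K\subset\mathbb{R}^m$ has a prior $\pi$ that attains its capacity. For every $\theta\in K$, the Kullback--Leibler divergence of $N(\theta,I)$ from $\int N(\eta,I)\,d\pi(\eta)$ is at most that capacity \citep{Kemperman1974}.
\item[(F2)] Under any probability measure, the monotone functions with values in $[0,1]$ have an $L^2$ net of radius $\epsilon$ whose cardinality has logarithm at most $C/\epsilon$ \citep[Theorem 2.7.5]{vdVW1996}.
\item[(F3)] If $g$ is convex and $Z$ is Gaussian, then $y\mapsto\Phi^{-1}[\pr\{g(Z)\leq y\}]$ is concave \citep{Ehrhard1983}.
\end{enumerate}

By (F2), for $v\geq1$ the set $K(m,0,v)$ has a net of radius $v^{1/3}$ with at most $\exp(Cv^{2/3})$ points. For each $\theta$ in this set, the divergence of $N(\theta,I)$ from the uniform mixture over the net is at most $Cv^{2/3}+v^{2/3}/2$. This bounds the capacity, as in \citet{YangBarron1999}. Since also $\kappa(v)\leq v^2/2$ for all $v$, the constant $c_*$ is finite. Taking $m=1$ and $\eta$ uniform on $\{0,4\}$, Fano's inequality with error probability $\Phi(-2)$ gives $\kappa(4)\geq0.58$, so $c_*\geq0.23$.

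For $\theta,x\in\mathbb{R}^n$ write $\cL_\theta(x)=\exp(\theta^Tx-\Vert\theta\Vert^2/2)$. If $\rho=\Vert\theta\Vert>0$ and $T=\theta^Tx/\rho$, then
\begin{equation}
\label{eq:lr}
\log\cL_\theta(x)=T^2/2-(T-\rho)^2/2.
\end{equation}
The first lemma shows that $W$ is never much smaller than this likelihood ratio.

\begin{lemma}
\label{lem:upper}
Let $\theta\in\mathbb{R}^n$ be nondecreasing, $\rho=\Vert\theta\Vert$ and $x\sim N(\theta,I)$. Fix $a$ and $\ell$, and form the blocks of Section~\ref{sec:mixture}. Put $v_B=\vert B\vert^{1/2}(\max_B\theta_i-\min_B\theta_i)$, and let $\theta^\circ$ be the part of $\theta$ outside the blocks. There is an absolute constant $C_0$ such that, whenever
\begin{equation}
\label{eq:K}
K\geq c_*\sum_Bv_B^{2/3}+C_0\Big\{\Big(\sum_Bv_B^{4/3}\Big)^{1/2}+a\ell\log(2+\rho)+\Vert\theta^\circ\Vert^2\Big\},
\end{equation}
we have, for every $\epsilon>0$,
\[
\pr\{\log W(x)\leq\log\cL_\theta(x)-(1+\epsilon)K\}\leq\exp(-\epsilon^2K/8).
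\]
\end{lemma}

\noindent\emph{Proof.} Let $h_i=\min(i,n+1-i)$. By the construction of the blocks,
\begin{equation}
\label{eq:block}
\vert B\vert\leq(e^{1/a}-1)h_i+1\leq3h_i\qquad(i\in B).
\end{equation}
Monotonicity gives $h_i\theta_i^2\leq\rho^2$. Hence $\vert B\vert^{1/2}\vert\theta_i\vert\leq2\rho$ for $i\in B$, and $v_B\leq4\rho$.

For each block take $k_1=\lfloor\vert B\vert^{1/2}\min_B\theta_i\rfloor$ and $k_2=\lfloor\vert B\vert^{1/2}\max_B\theta_i\rfloor+1$. Then $\theta_B\in K(\vert B\vert,k_1,k_2)$ and $1\leq k_2-k_1\leq v_B+2$. The prior $\Pi$ chooses $a$, $\ell$, all these endpoints and the positive sign with probability at least $\exp\{-Ca\ell\log(2+\rho)\}$. Keeping only this component in (\ref{eq:W}), we find that $D=\log\{\cL_\theta(x)/W(x)\}$ satisfies
\[
D\leq Ca\ell\log(2+\rho)+D^\circ+\sum_BD_B.
\]
Here $D^\circ\sim N(\Vert\theta^\circ\Vert^2/2,\Vert\theta^\circ\Vert^2)$, and $D_B$ is the log likelihood ratio at $x_B$ of $N(\theta_B,I)$ against the mixture over $\pi_{\vert B\vert,k_1,k_2}$. These variables are independent.

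The capacity-attaining half of the mixture and (F1) give
\[
\E D_B\leq c_*(v_B+2)^{2/3}+\log2\leq c_*v_B^{2/3}+C.
\]
The point of the net nearest to $\theta_B$ gives $D_B\leq C(v_B+2)^{2/3}+(v_B+2)^{1/3}\vert Z_B\vert$, with $Z_B$ standard normal. Also $\E e^{-D_B}=1$, so $\pr(D_B<-y)\leq e^{-y}$. These two bounds imply $\E D_B^2\leq C(1+v_B^{4/3})$. By Chebyshev's inequality, if $C_0$ is large enough then $\pr(D\geq K)\leq1/2$ and $K\geq4$.

The function $-D$ is convex in $x$, so $\Gamma(y)=\Phi^{-1}\{\pr(-D\leq y)\}$ is concave by (F3). We have just shown that $\Gamma(-K)\leq0$. Since $\E e^{-D}=1$ and $K\geq4$, we also have $\Gamma(K)\geq\Phi^{-1}(1-e^{-K})\geq K^{1/2}$. Concavity gives $\Gamma\{-(1+\epsilon)K\}\leq-\epsilon K^{1/2}/2$, and the normal tail bound completes the proof. \hfill$\Box$

\medskip
For the converse, let $\pr_f$ denote the law of
\[
(V_i,x_i)_{i\leq n},\qquad x_i=n^{-1/2}f(V_i)+\varepsilon_i,
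\]
together with any independent auxiliary randomness. Here the $V_i$ are uniform on $(0,1)$, the $\varepsilon_i$ are standard normal, and all are independent. Write $\cL_f=d\pr_f/d\pr_0$, and let $T$ be the statistic in (\ref{eq:lr}) for $\theta_i=n^{-1/2}f(V_i)$.

Given a continuous nondecreasing $\bar f$, call an interval $A$ a \emph{$v$-cell} if $\bar f$ increases over $A$ by exactly $v\vert A\vert^{-1/2}$, where $\vert A\vert$ is the length of $A$.

\begin{lemma}
\label{lem:lower}
Fix $v>0$, $m$, a prior $\pi$ on $K(m,0,v)$ with mutual information $I>0$, and $0<\epsilon<I$. For each $n$, let $\bar f$ be continuous and nondecreasing on $(0,1)$, with $\int\bar f=0$ and $\Vert\bar f\Vert_2=r\to\infty$. Suppose that $\bar f$ has $N$ disjoint $v$-cells, where
\[
n\min_A\vert A\vert\to\infty,\qquad\log r=o(N),\qquad N=o(r^2).
\]
Let $\tilde W\geq0$ be any statistic with mean at most one under $\pr_0$. Then there are functions $f$ with $f/r\in\Psi$, events $\cG$ determined by the $V_i$ with $\pr(\cG)\to1$, and a constant $c>0$, such that for large $n$
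\[
\pr_f\left[\cG\cap\{\log\tilde W>T^2/2-N(I-\epsilon)\}\right]\leq e^{-cN}.
\]
Moreover $f=\sigma(g-\mu)$, where $\sigma\to1$, $\mu=o(r)$, $\Vert g\Vert_\infty\leq\Vert\bar f\Vert_\infty$ and $\Vert g-\bar f\Vert_\infty\leq v\max_A\vert A\vert^{-1/2}$.
\end{lemma}

\noindent\emph{Proof.} We first construct a random function $g$. Outside the cells set $g=\bar f$. For each cell $A$, with left endpoint $u_A$, independently draw $\eta\sim\pi$ and divide $A$ into $m$ equal pieces. On the $k$th piece set
\[
g=\bar f(u_A)+(m/\vert A\vert)^{1/2}\eta_k.
\]
On each cell $g$ stays within the range of $\bar f$ over that cell. Thus $g$ is nondecreasing, satisfies the stated uniform bounds, and has $\Vert g-\bar f\Vert_2^2\leq Nv^2=o(r^2)$. It follows that $\mu_g=\int g=o(r)$ and $\sigma_g=r/\Vert g-\mu_g\Vert_2\to1$, uniformly in $g$.

Next fix nonrandom $\sigma=1+o(1)$ and $\mu$, and generate the data from $\tilde f=\sigma(g-\mu)$. Let $\bar\cL$ be the prior mean of $\cL_{\tilde f}$. Given the $V_i$, the variable $\log(\cL_{\tilde f}/\bar\cL)$ is a sum of independent terms $\iota_A$, one for each cell. Suppose that the $k$th piece of $A$ contains $n_k$ observations. After subtracting known constants, the sufficient statistics of that cell are
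\[
\sigma\left(\frac{mn_k}{n\vert A\vert}\right)^{1/2}\eta_k+Z_k\qquad(k=1,\ldots,m),
\]
with independent standard normal $Z_k$.

If all $m$ multipliers of the $\eta_k$ equal one, then $\E\iota_A=I$. In that case $\E e^{-\lambda\iota_A}<e^{-\lambda(I-\epsilon/8)}$ for some fixed $\lambda\in(0,1)$. By dominated convergence, the same inequality holds when the multipliers lie in a fixed neighborhood of one. For arbitrary multipliers, Jensen's inequality gives $\E e^{-\lambda\iota_A}\leq1$. Since $n\min_A\vert A\vert\to\infty$, the fraction of cells whose ratios $mn_k/(n\vert A\vert)$ all lie in any given neighborhood of one tends to one in probability. Hence there are events $\cG$, determined by the $V_i$ and with $\pr(\cG)\to1$, on which
\[
\E\Big\{\exp\Big(-\lambda\sum_A\iota_A\Big)\ \Big\vert\ V_1,\ldots,V_n\Big\}\leq e^{-\lambda N(I-\epsilon/4)}.
\]

Put $c_1=\lambda\epsilon/4$. By Markov's inequality, the probability that $\cG$ occurs and $\sum_A\iota_A\leq N(I-\epsilon/2)$ is at most $e^{-c_1N}$. Under the mixture, $\tilde W/\bar\cL$ has mean at most one, so it exceeds $e^{\epsilon N/4}$ with probability at most $e^{-c_1N}$. Averaged over $g$, therefore,
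\begin{equation}
\label{eq:avg}
\pr_{\tilde f}\left[\cG\cap\{\log\tilde W>\log\cL_{\tilde f}-N(I-3\epsilon/4)\}\right]\leq2e^{-c_1N}.
\end{equation}

It remains to normalize. Cover the possible values of $(\sigma_g,\mu_g)$ by at most $Cre^{c_1N/2}$ squares of side $e^{-c_1N/4}$. Choose a square of largest prior probability, and take $(\sigma,\mu)$ in it. By (\ref{eq:avg}), there is a $g$ with $(\sigma_g,\mu_g)$ in this square for which the left side of (\ref{eq:avg}) is at most $Cre^{-c_1N/2}$.

Set $f=\sigma_g(g-\mu_g)$. Then $f/r\in\Psi$ and $\Vert f-\tilde f\Vert_2\leq Cre^{-c_1N/4}$. The divergence between $\pr_f$ and $\pr_{\tilde f}$ is $\Vert f-\tilde f\Vert_2^2/2$, so their total variation distance is at most $Cre^{-c_1N/4}$. The event $\{\cL_{\tilde f}>e\cL_f\}$ has $\pr_{\tilde f}$-probability at most twice this distance. We may thus replace $\tilde f$ by $f$, at the cost of an additive one inside the event and an error of $Cre^{-c_1N/4}$ in its probability. The lemma follows because $\log\cL_f\leq T^2/2$ and $\log r=o(N)$. \hfill$\Box$

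\section{Proof of Theorem~\ref{thm:size}}
Constants in this section may depend on $\psi_0$.

\medskip
\noindent\emph{The oracle.} For $j\in\cM$ let $r_j=n^{1/2}\vert\beta_j\vert$ and $\rho_j=\vert\beta_j\vert\{\sum_i\psi(V_i)^2\}^{1/2}$. Both $\vert T_j\vert$ and $W_j$ are unchanged when a covariate changes sign, so we may take $\beta_j>0$. Then $T_j=\rho_j+Z_j$ with standard normal $Z_j$, and
\[
\max_{j\in\cM}Z_j^2=O_P(\log2s)=o_P(r^{2/3}).
\]
The ratio $\rho_j/r_j$ is the same for all $j\in\cM$, and it is $1+O_P(n^{-1/2})$ by Assumption~\ref{ass:local}. Hence $T_j/r_j\to1$ in probability, uniformly over $\cM$. Since $r^2=O(n)$, the minimum $\tau=\min_{j\in\cM}\vert T_j\vert$ also satisfies $\tau\leq r+O_P(1)$.

Given $\tau$, the variable $S^\circ-s$ is binomial with $p-s$ trials and success probability $2\Phi(-\tau)$. Let $\omega=(2\log p)^{1/2}-r$. With probability tending to one, $\log p-\tau^2/2\geq\omega(2\log p)^{1/2}/4$, which is of larger order than both $\log s$ and $\log r$. Consequently
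\begin{equation}
\label{eq:oracle}
\log S^\circ=\log p-\tau^2/2+O_P(\log r),\qquad s=o_P(pe^{-\tau^2/2}).
\end{equation}

\medskip
\noindent\emph{Part (i).} Consider the intervals of Section~\ref{sec:mixture} with $\ell=\infty$. Say that an interval has level $l$, for $l=0,1,\ldots$, if the distances of its points from the nearer end of $(0,1)$ lie between $e^{-l-1}/2$ and $e^{-l}/2$. Write $\psi_0[A]$ for the increase of $\psi_0$ over $A$, and put
\[
J_a=\sum_A\left(\vert A\vert^{1/2}\psi_0[A]\right)^{2/3}.
\]
Monotonicity and the fourth moment give $\vert\psi_0(u)\vert\leq C\min(u,1-u)^{-1/4}$. By H\"older's inequality, level $l$ contributes at most $Ce^{-l/6}$ to $J_a$, uniformly in $a$. The same bound holds for its contribution to $J(\psi_0)$. On finitely many levels $J_a$ is a Riemann sum. Therefore $J_a\to J(\psi_0)<\infty$ as $a\to\infty$. We also have $\vert A\vert^{1/2}\psi_0[A]\leq Ca^{-1/2}$ for every $A$.

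Condition on the outcomes and apply Lemma~\ref{lem:upper} to covariate $j\in\cM$, with $\theta_i=\beta_j\psi(V_{(i)})$ and $\ell=\lceil4\log r_j\rceil$. Here $V_{(i)}$ is the $i$th order statistic. With probability tending to one, $n^{-1}\sum_i\psi(V_i)^4\leq C$, and then $\vert\psi(V_{(i)})\vert\leq C(n/h_i)^{1/4}$. This gives
\[
\Vert\theta^\circ\Vert^2\leq Cr_j^2e^{-\ell/2}\leq C.
\]
Together with (\ref{eq:block}), it also gives $v_B\leq Cr_je^{-l/4}$ for blocks of level $l$. Blocks of level at least $l_0$ thus contribute at most $Cae^{-l_0/6}r_j^{2/3}$ to $\sum_Bv_B^{2/3}$.

For fixed $a$ and $l_0$ there are finitely many remaining blocks. For each of them, $v_B/r_j$ does not depend on $j$ and converges in probability to $\vert A\vert^{1/2}\psi_0[A]$, where $A$ is the corresponding interval. This uses the fact that monotone functions converging in $L^4$ to a continuous limit converge uniformly on compact subsets of $(0,1)$.

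Given $\epsilon'>0$, choose $a$ large and then $l_0$ large. With probability tending to one, $\sum_B(v_B/r_j)^{2/3}$ then exceeds $J(\psi_0)$ by an arbitrarily small amount and $\max_Bv_B/r_j$ is arbitrarily small. Hence (\ref{eq:K}) holds simultaneously for all $j\in\cM$ with $K=\{c_*J(\psi_0)+\epsilon'\}r_j^{2/3}$.

Because $\log s=o(r^{2/3})$, we can sum the bound in Lemma~\ref{lem:upper} over $\cM$. Taking $\epsilon'$ small and using (\ref{eq:lr}), we obtain, with probability tending to one,
\[
\log W_j\geq T_j^2/2-\{c_*J(\psi_0)+\epsilon/2\}\vert T_j\vert^{2/3}\qquad\mbox{for all }j\in\cM.
\]
The right side is increasing for large $\vert T_j\vert$, so it is at least its value at $\tau$. For $j\notin\cM$, $W_j$ has mean one given the outcomes and the important covariates. Markov's inequality gives $S\leq s+O_P(p/\min_{j\in\cM}W_j)$. Comparison with (\ref{eq:oracle}) proves (i).

\medskip
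\noindent\emph{Part (ii).} Take $G$ uniform and $\bar f=r\psi_0$. Choose $v$, $m$ and $\pi$ so that $I/v^{2/3}$ is close to $c_*$. Choose finitely many disjoint compact intervals on which $\psi_0'>0$ and which carry almost all of $J(\psi_0)$. Cut each from left to right into $v$-cells, discarding the remainder.

The cells have lengths of order $r^{-2/3}$, and by uniform continuity $\int_A(\bar f')^{2/3}=\{1+o(1)\}v^{2/3}$ for each of them. Thus $N$ is of order $r^{2/3}$ and the conditions of Lemma~\ref{lem:lower} hold. With suitable choices, including the tolerance $\epsilon'$ in that lemma,
\[
N(I-\epsilon')\geq\{c_*J(\psi_0)-\epsilon/2\}r^{2/3}.
\]

Given $(V_i,x_i)_{i\leq n}$, build a dataset by placing $x$ in a uniformly chosen column and independent standard normal noise in the other columns. Let $k$ be the rank that the procedure assigns to this column, and set
\[
\tilde W=\zeta(k/p),\qquad\zeta(u)=\frac{2}{u\{2+\log(1/u)\}^2}.
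\]
The function $\zeta$ is decreasing on $(0,1]$ and integrates to one. Under $\pr_0$ the rank $k$ is uniform, so $\tilde W$ has mean at most one. Let $f$ be given by Lemma~\ref{lem:lower} and set $\psi_n=f/r$. The last statement of the lemma shows that $\psi_n\to\psi_0$ in $L^4$.

Now give $s$ uniformly chosen columns the coefficient $\beta_j=n^{-1/2}r$. They have a common value $\rho_j=\rho$, and $\rho\leq r+\omega/4$ with probability tending to one. Condition on outcomes for which this holds. We show that, from the viewpoint of any one important column, the other $s-1$ are indistinguishable from noise.

Adding one signal at a random position among $p'\geq p/2$ noise columns has likelihood ratio
\[
\frac1{p'}\sum_{j=1}^{p'}\exp(\rho Z_j-\rho^2/2),
\]
where the $Z_j$ are independent and standard normal before the signal is added. Deleting the terms with $Z_j>\rho+\omega/2$ changes this ratio by $\Phi(-\omega/2)$ in $L^1$. What remains has variance at most
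\[
(2/p)\exp(\rho^2/2+\rho\omega/2)\leq2\exp(-7\omega^2/32).
\]
The total variation distance is therefore at most $Ce^{-\omega^2/10}$.

Add the other signals one at a time. The joint law of the data and the position of a specified important column is then within $Cse^{-\omega^2/10}$ of its law with a single signal. Since $se^{-cN}+Cs^2e^{-\omega^2/10}\to0$, Lemma~\ref{lem:lower} and a union bound show that, with probability tending to one, the rank $k_j$ of every important column satisfies
\[
\log\zeta(k_j/p)\leq T_j^2/2-N(I-\epsilon').
\]
Apply this to the column with $\vert T_j\vert=\tau$. Since $S\geq k_j$,
\[
\log S\geq\log p-\tau^2/2+N(I-\epsilon')-O_P(\log r).
\]
With (\ref{eq:oracle}), this proves the claim on average over the positions of the important columns, and hence for some fixed choice of positions.

\section{Proof of Theorem~\ref{thm:power}}
Let $t=\{2\log(p/d)\}^{1/2}$, so that $t\to\infty$ and $\Delta_n=c_*(\log n)^{2/3}t^{-1/3}$. By passing to subsequences we may assume that $\Delta_n\to\Delta\in[0,\infty]$.

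Fix $j\in\cM$ and condition on the outcomes. Up to sign, $x_j\sim N(\theta,I)$ with $\theta$ nondecreasing. Let $\rho=\Vert\theta\Vert$. For fixed $\epsilon>0$, the number of unimportant covariates whose oracle statistics exceed $t+\epsilon$ in absolute value is $o_P(d)$. The number exceeding $t-\epsilon$ is larger than $d$ with probability tending to one. Since $s\leq d/2$, the oracle retains $j$ with conditional probability
\begin{equation}
\label{eq:opower}
\Phi(\rho-t)+o(1),
\end{equation}
uniformly over the models and the outcomes.

\medskip
\noindent\emph{Upper bound.} We may suppose that $\Delta<\infty$, so that $\log n=O(t^{1/2})$. It suffices to bound the conditional loss along any sequence with $\rho-t\to z\in[-\infty,\infty]$. By (\ref{eq:opower}), we may suppose that $z>-\infty$.

Fix $a$ and take $\ell=\lceil\log n\rceil$, so that the blocks cover every index. Put $\gamma_0=\gamma_n=0$ and $\gamma_i=\{\min(i,n-i)+a\}^{1/2}$ for $0<i<n$. If $i$ and $i+1$ lie in the same block $B$, then (\ref{eq:block}) gives $\vert B\vert\leq(e^{1/a}-1)\gamma_i^2$. Summation by parts and the Cauchy--Schwarz inequality yield
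\begin{align*}
\sum_Bv_B&\leq(e^{1/a}-1)^{1/2}\sum_{i=1}^{n-1}\gamma_i(\theta_{i+1}-\theta_i)
=(e^{1/a}-1)^{1/2}\sum_{i=1}^n\theta_i(\gamma_{i-1}-\gamma_i)\\
&\leq(e^{1/a}-1)^{1/2}\rho\left(2a+2+\tfrac12\log n\right)^{1/2}.
\end{align*}
The differences $\gamma_{i-1}-\gamma_i$ are a variant of the contrast of \citet{AbelsonTukey1963}. There are at most $2a\ell$ blocks, so H\"older's inequality gives
\[
\sum_Bv_B^{2/3}\leq\{1+o(1)\}\{a(e^{1/a}-1)\}^{1/3}(\rho\log n)^{2/3}.
\]
This is $O(\rho)$. Since $v_B\leq4\rho$, the other terms in (\ref{eq:K}) are $O(\rho^{5/6})$.

Take $a$ large. Lemma~\ref{lem:upper} then shows that, for any fixed $\epsilon>0$, with probability tending to one
\[
\log W_j\geq\rho^2/2+\rho Z-(\Delta+\epsilon)\rho,
\]
where $Z$ is standard normal. The right side exceeds $t^2/2+\log t$ with probability tending to $\Phi(z-\Delta-\epsilon)$. By Markov's inequality, the expected number of unimportant covariates whose $\log W$ exceeds $t^2/2+\log t$ is at most $d/t$. Hence $j$ is retained with limiting probability at least $\Phi(z-\Delta-\epsilon)$. Letting $\epsilon\to0$, the limiting loss is at most
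\[
\sup_z\{\Phi(z)-\Phi(z-\Delta)\}=2\Phi(\Delta/2)-1.
\]

\medskip
\noindent\emph{Lower bound.} Under pure noise, some column is retained with probability at most $d/p$. Giving that column an arbitrarily small coefficient shows that $\cR_n\geq-d/p$. We may therefore suppose that $\Delta>0$.

Fix a finite $\Delta'\in(0,\Delta)$. Put $r=t+\Delta'/2$, and define the real number $\ell$ by $c_*\ell^{2/3}t^{-1/3}=\Delta'$. Then $\ell\to\infty$, and $\ell\leq(1-\delta)\log n$ for some $\delta>0$ and all large $n$. In particular, $r=O\{(\log n)^2\}$. Define
\[
\bar f(u)=-M\left[\{\max(u,e^{-\ell})\}^{-1/2}-2^{1/2}\right]\quad(0<u\leq1/2),\qquad\bar f(1-u)=-\bar f(u),
\]
with $M>0$ chosen so that $\Vert\bar f\Vert_2=r$. Direct integration gives $M^2=\{1+o(1)\}r^2/(2\ell)\to\infty$ and
\[
\int_0^1(\bar f')^{2/3}=2(\ell-\log2)(M/2)^{2/3}=\{1+o(1)\}(r\ell)^{2/3}.
\]

Cut $[e^{-\ell},1/2]$ into $v$-cells, discarding the remainder, and reflect them about $1/2$. A cell at $u$ has length $\{1+o(1)\}u(2v/M)^{2/3}$, so $\bar f'$ is asymptotically constant across it. Hence
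\[
N=\{1+o(1)\}(r\ell/v)^{2/3}=\{1+o(1)\}\frac{\Delta't}{c_*v^{2/3}},
\]
and $n\min_A\vert A\vert\to\infty$. The conditions of Lemma~\ref{lem:lower} hold. Given $\epsilon\in(0,\Delta')$, we can choose $v$, $m$, $\pi$ and the tolerance $\epsilon'$ so that $N(I-\epsilon')\geq(\Delta'-\epsilon)t$ for large $n$.

Consider any procedure with $\vert\hM\vert\leq d$. Place $x$ in a uniformly chosen column $j$ and noise in the other columns. Let $\tilde W$ equal $p/d$ if $j\in\hM$ and zero otherwise. Its mean under $\pr_0$ is at most one. Let $f$ be given by Lemma~\ref{lem:lower}, and take $\psi=f/r$ and $\beta_j=n^{-1/2}r$. Outside an event of vanishing probability, $j\in\hM$ implies
\[
\vert T_j\vert\geq\{t^2+2(\Delta'-\epsilon)t\}^{1/2}=t+\Delta'-\epsilon+o(1).
\]

The variable $\rho^2=n^{-1}\sum_if(V_i)^2$ has mean $r^2$, and
\[
\var(\rho^2)\leq\Vert f\Vert_\infty^2r^2/n\leq Cr^4e^\ell/n\to0.
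\]
Thus $\rho=r+o_P(1)$. The procedure retains $j$ with probability at most $\Phi(-\Delta'/2+\epsilon)+o(1)$, on average over $j$ and hence for some fixed $j$. By (\ref{eq:opower}), the oracle retains it with probability $\Phi(\Delta'/2)+o(1)$. Letting $\epsilon\to0$ and $\Delta'\to\Delta$ completes the proof.

\medskip
\noindent\emph{The bound $c_*\leq3/2$.} Take a sequence with $(\log n)^{2/3}t^{-1/3}\to1$. By Theorem~\ref{thm:iso}(i), only $o_P(d)$ unimportant covariates have $R_j\geq t+3/2+\epsilon$. Since $R_j\geq\vert T_j\vert$, retaining the $d$ largest $R_j$ has limiting loss at most $2\Phi(3/4)-1$. By Theorem~\ref{thm:power} this is at least $2\Phi(c_*/2)-1$, so $c_*\leq3/2$.

\end{document}
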